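\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{The Optimal Rate Condition on the Weights\\ for the Relaxation of Multi-Headed Transformer Gradient Flows}
\author{Claude}
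\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mean-field models describe the tokens of a deep transformer as a probability measure descending an interaction energy that changes from layer to layer. Massucco, Del Grande, Carioni, Brune and Sch\"onlieb obtained stationarity of the $\omega$-limit points of such flows under an integrability assumption, which holds when the curve of weights has finite length. We determine exactly how fast the weights have to settle. For a non-increasing rate $\eps(t)\to0$ with $1/\eps$ Lipschitz, convergence of the weights at rate $O(\eps)$ forces all limit points to be stationary if and only if $\int_0^\infty\eps^2\dd t<\infty$. Thus $t^{-\gamma}$ suffices precisely when $\gamma>1/2$. Necessity holds already for the exponential attention kernel with finitely many heads in dimension five. It is a purely mean-field effect: with finitely many tokens no rate is needed. On the positive side, the weights may differ from a curve of finite length by any square-integrable error and, if the mobility does not depend on the weights, they need only converge on average. We also show that the integrability assumption alone is not sufficient when each head has its own mobility, and we identify the missing term.
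\end{abstract}

\textbf{AMS subject classifications (MSC2020):} 68T07, 35B40, 37B55, 49Q22.

\section{Introduction}

Transformers \cite{vaswani} process a collection of tokens by applying self-attention many times in succession. If depth is treated as time and layer normalization as a projection, the tokens become interacting particles on a sphere, and their distribution solves a continuity equation \cite{sander,glpr}. For one head with constant symmetric weights, tied to the value matrix, this equation is a gradient flow of an interaction energy in a weighted Wasserstein geometry \cite{glpr,burger}. Dissipation then implies that its limit points are stationary (see \cite{burger}, and \cite{cgw} for a general invariance principle), which is the usual first step towards clustering results.

Actual networks have several heads, and their weights depend on the layer. For constant weights, Pendharkar \cite{pendharkar} proved monotonicity of the multi-head energy for unnormalized and for jointly normalized attention. For time-varying query and key matrices, consensus of finitely many tokens was obtained in \cite{abella} under structural assumptions. The work closest to ours is that of Massucco, Del Grande, Carioni, Brune and Sch\"onlieb \cite{source}. They encode the heads by a curve of probability measures $\Theta_t$, and in \cite[Theorem~4.16]{source} they deduce stationarity of the limit points from an upper bound on the energy supplied by the weights along the trajectory. Their criterion for this bound in terms of the weights alone is finite length, $\int_0^\infty|\dot\Theta_t|\dd t<\infty$. Their evidence that an assumption is needed comes from simulations with periodic weights. Convergent weights of infinite length lie between these two regimes.

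The theory of asymptotically autonomous gradient systems does not settle this case. Square-integrable forcing is classically harmless, and stronger decay combined with a {\L}ojasiewicz inequality gives convergence \cite{huang,chill}. No rate is needed at all if the set of critical values has empty interior \cite{mst,benaim}, which by Sard's theorem holds for smooth energies in finite dimension. Sard's theorem can fail in infinite dimension \cite{kupka,lrt}. Such a failure does not by itself produce a bad trajectory, however, least of all when the kernel is prescribed and only finitely many matrices can be perturbed. Our aim is therefore \emph{to characterize the rates of convergence of the weights that force the token distribution to relax}.

\subsection{Framework and main result}

As in \cite{source}, we consider the energy and the effective mobility
\begin{equation}\label{eq:energy}
\E(\mu,\Theta)=\frac12\iiint\K(x,y,\theta)\dd\mu(x)\dd\mu(y)\dd\Theta(\theta),
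\qquad
b^\Theta_\mu(x)=\Big(\int\frac{\dd\Theta(\theta)}{m_\mu(x,\theta)}\Big)^{-1},
\end{equation}
where $\mu$ is the token distribution on $\Sp$ and $m_\mu(x,\theta)$ is the normalization of the head $\theta$. Attention with value matrix equal to the symmetric query--key matrix $D$ corresponds to $\K=-e^{\langle x,Dy\rangle}$. Gradient flows and their stationary points are defined in Section~\ref{sec:model}. We call $\eps:[0,\infty)\to(0,\infty)$ a \emph{regular rate} if it is non-increasing, tends to zero, and $1/\eps$ is Lipschitz.

\begin{thm}\label{thm:main}
Let $\eps$ be a regular rate, and consider weights with $\W_1(\Theta_t,\bar\Theta)=O(\eps(t))$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\int_0^\infty\eps^2\dd t<\infty$, every $\omega$-limit point of every gradient flow is $\bar\Theta$-stationary.
\item If $\int_0^\infty\eps^2\dd t=\infty$ and $d\ge5$, there are such weights, consisting of finitely many heads that depend smoothly on time, and a gradient flow for the kernel $-e^{\langle x,Dy\rangle}$ with an $\omega$-limit point that is not $\bar\Theta$-stationary.
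\item If the kernel is smooth and the initial datum has finite support, the conclusion of \textup{(i)} holds for every $\eps$.
\end{enumerate}
\end{thm}

For instance, the rate $t^{-1/2}(\log t)^{-\beta}$ is sufficient exactly when $\beta>1/2$, and the condition $\W_1(\Theta_t,\bar\Theta)\in L^p(0,\infty)$ is sufficient for no $p>2$.

The main novelty is (ii). We construct a pump: one atom moves back and forth in an almost flat direction of the energy, and each stroke lifts a small batch of tokens between two equilibria of different potential. A perturbation of size $\eps$ can lift a mass of order $\eps$ in a time of order $1/\eps$. The total mass that can be lifted is thus of order $\int\eps^2\dd t$. If this integral diverges, the upper reservoir can be filled and suddenly released infinitely often. Transport by cyclic deformation of a potential is a familiar idea from the physics of ratchets \cite{reimann}, and steering token distributions by time-dependent weights was studied in \cite{grr}. The difficulty here is that the weights must converge, at a critical rate.

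\subsection{Contributions and plan of the paper}

\begin{itemize}
\item \textbf{The defect between the Transformer PDE and the gradient flow.} In Section~\ref{sec:model} we show that these two equations, which are identified in \cite{source}, differ by a covariance over the heads. It vanishes for a single head and for head-independent mobilities. Without a hypothesis on it, \cite[Theorem~4.16]{source} fails.
\item \textbf{Stationarity for weights of infinite length.} In Section~\ref{sec:positive} we extend that theorem to square-integrable perturbations, including softmax heads that approach each other. We also treat rapidly oscillating weights and finitely many tokens. These proofs adapt classical perturbation arguments \cite{huang,chill,benaim,bt}.
\item \textbf{Optimality.} In Section~\ref{sec:sharp} we prove Theorem~\ref{thm:main}(ii) for unnormalized attention, for a joint softmax, and for the softmax geometry of \cite{source}. The limit weights and the initial datum are the same for all rates.
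\end{itemize}

\section{Transformer PDE and gradient flows}\label{sec:model}

\subsection{Setting}

The weights range over a compact convex set $Q\subset\R^\alpha$, and $t\mapsto\Theta_t\in\mathcal P(Q)$ is a Borel curve. Gradients in $x$ are tangential to $\Sp$, and $P_x^\perp$ is the projection onto the tangent space. We assume throughout:
\begin{itemize}
\item[\textbf{(K)}] $\K:\Sp\times\Sp\times Q\to\R$ is symmetric in $(x,y)$, and $\K$ and $\nabla_x\K$ are Lipschitz.
\item[\textbf{(M)}] $m_\mu(x,\theta)=\int\mathfrak M(x,y,\theta)\dd\mu(y)$, where $\mathfrak M$ is Lipschitz and strictly positive.
\end{itemize}
The letters $c,C$ denote positive constants that may change from line to line. By compactness, $c\le b^\Theta_\mu\le C$. We set
\[
\D[\mu](x,\theta)=\int\nabla_x\K(x,y,\theta)\dd\mu(y),\qquad
\D^\Theta[\mu]=\int\D[\mu](\cdot,\theta)\dd\Theta(\theta),\qquad
\G(\mu,\Theta)=\|\D^\Theta[\mu]\|_{L^2(\mu)}.
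\]
We study $\partial_tu_t+\operatorname{div}(u_tv_t)=0$ with either of the velocity fields
\begin{align}
v_t&=-\frac{\D^{\Theta_t}[u_t]}{b^{\Theta_t}_{u_t}},\tag{GF}\label{GF}\\
v_t&=-\int\frac{\D[u_t](\cdot,\theta)}{m_{u_t}(\cdot,\theta)}\dd\Theta_t(\theta).\tag{T}\label{T}
\end{align}
We call the first equation the \emph{gradient flow}; the second is the \emph{Transformer PDE} of \cite{source}. Both fields are bounded, and Lipschitz in the point and in the token distribution with respect to $\W_1$. By the standard method of characteristics \cite{dobrushin}, each initial datum has a unique solution. It is transported by the flow of $v_t$ and is Lipschitz in time with respect to $\W_2$.

\begin{defi}
A measure $\mu$ is \emph{$\bar\Theta$-stationary} if $\G(\mu,\bar\Theta)=0$. We denote by $\omega_u$ the set of narrow cluster points of $u_t$ as $t\to\infty$, which is non-empty by compactness.
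\end{defi}

\subsection{Energy balance}

\begin{lemma}\label{lem:chain}
The functions $\E$ and $\G$ are bounded, and Lipschitz with respect to $\W_2$ in $\mu$ and $\W_1$ in $\Theta$. Moreover,
\begin{equation}\label{eq:taylor}
\E(\nu,\Theta)\le\E(\mu,\Theta)+\G(\mu,\Theta)\W_2(\mu,\nu)+C\W_2^2(\mu,\nu).
\end{equation}
Let $u$ solve \eqref{GF} or \eqref{T}, and let $\Xi$ be a locally absolutely continuous curve in $(\mathcal P(Q),\W_1)$. Then for a.e.\ $t$ the derivative $\partial_t^\Xi\E(u_t):=\frac{\mathrm d}{\mathrm ds}\E(u_t,\Xi_s)|_{s=t}$ exists, is at most $C|\dot\Xi_t|$ in absolute value, and
\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm dt}\E(u_t,\Xi_t)=\partial_t^\Xi\E(u_t)+\int\langle\D^{\Xi_t}[u_t],v_t\rangle\dd u_t .
\end{equation}
\end{lemma}

\begin{proof}
By Kantorovich duality, $\E$ and $\D^\Theta[\mu](x)$ are Lipschitz in all their arguments. Minkowski's inequality in $L^2$ of an optimal plan gives the same for $\G$. Expanding $\K$ along the geodesics of an optimal plan and using its symmetry gives \eqref{eq:taylor}. Differentiation along characteristics yields
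\[
\E(u_{t+h},\Xi_{t+h})-\E(u_t,\Xi_{t+h})=\int_t^{t+h}\!\!\int\langle\D^{\Xi_{t+h}}[u_s],v_s\rangle\dd u_s\dd s .
\]
After division by $h$, this converges to the last term of \eqref{eq:chain} at every Lebesgue point of that term. Since $t\mapsto\E(u_t,\Xi_t)$ is locally absolutely continuous, the remaining claims follow.
\end{proof}

The last term of \eqref{eq:chain}, with $\Xi=\Theta$ and $b=b^{\Theta_t}_{u_t}$, is at least $-\frac12\int(b|v_t|^2+b^{-1}|\D^{\Theta_t}[u_t]|^2)\dd u_t$. Equality holds exactly when $v_t$ is given by \eqref{GF}, $u_t$-a.e. Thus \eqref{GF} is the equation of steepest descent for the action $\int b|v|^2\dd u$ of \cite[Lemma~3.8]{source}. The difference between the fields \eqref{GF} and \eqref{T} is the covariance of $1/m_\mu(x,\cdot)$ and $\D[\mu](x,\cdot)$ under $\Theta$. Both functions are Lipschitz in $\theta$, so
\begin{equation}\label{eq:defect}
\rho(\Theta):=\sup_{\mu,x}\Big|\operatorname{Cov}_\Theta\Big(\frac1{m_\mu(x,\cdot)},\D[\mu](x,\cdot)\Big)\Big|\le C\operatorname{Var}(\Theta).
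\end{equation}
This defect vanishes if $\Theta$ is a Dirac mass or if $\mathfrak M$ does not depend on $\theta$. In these cases the two equations coincide, $\G$ is comparable to the slope used in \cite{source}, and by continuity our notion of stationarity agrees with \cite[Definition~4.15]{source}.

\begin{remark}\label{rem:defect}
The proof of \cite[Lemma~4.12]{source} uses $b^\Theta_\mu\int\D[\mu]/m_\mu\dd\Theta$ in place of $\D^\Theta[\mu]$ in the chain rule, and so omits the defect. This affects the long-time result. Let $d=2$, let $Q$ be the closed unit disc, and let $x^\perp$ be the rotation of $x$ by $\pi/2$. Take
\[
\K=\langle\theta,x+y\rangle,\qquad \mathfrak M=(2-\langle\theta,x^\perp\rangle)^{-1},\qquad \Theta_t\equiv\tfrac9{10}\operatorname{Unif}(\mathbb S^1)+\tfrac1{10}\delta_{e_1}.
\]
With $k=\langle e_1,x^\perp\rangle$, the field \eqref{T} equals $(\frac9{20}-\frac1{10}k(2-k))x^\perp$, and the coefficient is at least $\frac7{20}$. A single token therefore rotates forever, although the weights are constant. Every Dirac mass $\delta_x$ is a limit point, while $\G(\delta_x,\Theta)=|k|/10$.
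\end{remark}

\section{Long-time behavior for weights of infinite length}\label{sec:positive}

\subsection{Square-integrable perturbations}

We compare the weights with a reference curve $\Xi$ by means of
\[
\mathsf d(\Theta,\Xi):=\sup_{x,y}\Big|\int\nabla_x\K(x,y,\theta)\dd(\Theta-\Xi)(\theta)\Big|\le C\W_1(\Theta,\Xi).
\]
We put $\Delta_t=\mathsf d(\Theta_t,\Xi_t)$ for \eqref{GF}, and $\Delta_t=\mathsf d(\Theta_t,\Xi_t)+\rho(\Theta_t)$ for \eqref{T}.

\begin{thm}\label{thm:L2}
Let $u$ solve \eqref{GF} or \eqref{T}. Suppose that a uniformly continuous, locally absolutely continuous curve $\Xi$ satisfies
\begin{equation}\label{eq:hyp}
\sup_{T>0}\int_0^T\partial^\Xi_t\E(u_t)\dd t<\infty,\qquad\int_0^\infty \Delta_t^2\dd t<\infty .
\end{equation}
Then $\G(u_t,\Xi_t)\to0$, and every element of $\omega_u$ is $\bar\Theta$-stationary for some cluster point $\bar\Theta$ of $\Xi_t$. The first condition in \eqref{eq:hyp} holds whenever $\Xi$ has finite length.
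\end{thm}

\begin{proof}
In both cases $|v_t+\D^{\Xi_t}[u_t]/b^{\Theta_t}_{u_t}|\le C\Delta_t$. By \eqref{eq:chain} and Young's inequality,
\begin{equation}\label{eq:diss}
\frac{\mathrm d}{\mathrm dt}\E(u_t,\Xi_t)\le\partial^\Xi_t\E(u_t)-c\,\G^2(u_t,\Xi_t)+C\Delta_t^2 .
\end{equation}
As $\E$ is bounded, \eqref{eq:hyp} shows that $t\mapsto\G^2(u_t,\Xi_t)$ is integrable. It is uniformly continuous by Lemma~\ref{lem:chain}, so it tends to zero. If $u_{t_n}\to\mu$, then $\Xi_{t_n}\to\bar\Theta$ along a subsequence, and $\G(\mu,\bar\Theta)=0$ by continuity. The last assertion follows from $|\partial_t^\Xi\E(u_t)|\le C|\dot\Xi_t|$.
\end{proof}

The choice $\Xi\equiv\bar\Theta$ proves Theorem~\ref{thm:main}(i), with no regularity required of $\eps$ or of $t\mapsto\Theta_t$. When the defect vanishes, the choice $\Xi=\Theta$ recovers \cite[Theorem~4.16]{source}, whose proof also uses a bound on $|\dot\Theta_t|$ and hence uniform continuity.

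\begin{cor}\label{cor:heads}
Let $\K$ be smooth.
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $u$ solve \eqref{T}, and let $\hat\theta_t$ be the mean of $\Theta_t$. Suppose that
$\int_0^\infty(|\hat\theta_t-\vartheta_t|^2+\operatorname{Var}(\Theta_t)^2)\dd t<\infty$
for an absolutely continuous curve $\vartheta$ of finite length in $Q$. Then every element of $\omega_u$ is $\delta_{\vartheta_\infty}$-stationary.
\item Let $u$ solve \eqref{GF}, where $\Theta_t$ is the empirical measure of $H$ independent measurable processes with law $\Xi_t$, and $\Xi$ is absolutely continuous with finite length. Then, with $C$ independent of $H$ and $T$,
\[
\mathbb E\,\frac1T\int_0^T\G^2(u_t,\Theta_t)\dd t\le C\Big(\frac1T+\frac1H\Big).
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) Taylor expansion about the mean gives $\mathsf d(\Theta_t,\delta_{\hat\theta_t})\le C\operatorname{Var}(\Theta_t)$. Apply \eqref{eq:defect} and Theorem~\ref{thm:L2} with $\Xi_t=\delta_{\vartheta_t}$.

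(ii) By independence, $\mathbb E\|\int\K\dd(\Theta_t-\Xi_t)\|^2\le C/H$ in the Hilbert space $W^{k,2}(\Sp\times\Sp)$. For large $k$ this space embeds in $C^1$, so $\mathbb E\Delta_t^2\le C/H$. Integrate \eqref{eq:diss} and use $\G(u_t,\Theta_t)\le\G(u_t,\Xi_t)+\Delta_t$.
\end{proof}

Part (i) applies to the usual multi-head softmax, with one normalization per head, and allows the standard deviation of the heads to decay like $t^{-\gamma}$ for any $\gamma>1/4$. Part (ii) is a time-averaged version, for gradient flows with bounded weights, of the $O(1/H)$ law observed in \cite[Section~6]{source}.

\subsection{Rapidly oscillating weights}

We next allow oscillations whose amplitude does not decay. The proof follows the pattern of the analysis of gradient methods with errors \cite{bt}.

\begin{thm}\label{thm:osc}
Let $\K\in C^3$, let $\mathfrak M$ be independent of $\theta$, and let $u$ solve \eqref{GF}, or equivalently \eqref{T}. Set
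\[
\delta_k:=\sup_{0<h\le1}h\,\W_1\Big(\frac1h\int_k^{k+h}\Theta_t\dd t,\ \bar\Theta\Big),\qquad k\in\mathbb N .
\]
If $\sum_k\delta_k^2<\infty$, then every element of $\omega_u$ is $\bar\Theta$-stationary.
\end{thm}

\begin{proof}
We omit $\bar\Theta$ from $\E$ and $\G$. On $[k,k+1]$, let $\bar u$ be the solution with constant weights $\bar\Theta$ and $\bar u_k=u_k$. Let $X_t,\bar X_t$ be the flow maps of $u,\bar u$, equal to the identity at time $k$. The two velocity fields, evaluated at the same $(x,\mu)$, differ by $\partial_tA_t[\mu](x)$, where
\[
A_t[\mu](x):=-\frac1{m_\mu(x)}\int_k^t\big(\D^{\Theta_s}[\mu](x)-\D^{\bar\Theta}[\mu](x)\big)\dd s .
\]
Kantorovich duality, applied to $\nabla_x\K$ and to its derivatives in $x$ and $y$, shows that $A_t$ is bounded by $C\delta_k$ and is $C\delta_k$-Lipschitz in $(x,\mu)$. Since $X_s$ and $u_s$ are Lipschitz in $s$, integration by parts gives $|\int_k^t(\partial_sA_s)[u_s](X_s)\dd s|\le C\delta_k$. Gr\"onwall's lemma then yields $\sup_x|X_t-\bar X_t|\le C\delta_k$, and so $\W_2(u_t,\bar u_t)\le C\delta_k$.

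The $\W_2$-speed of $\bar u$ is at most $C\G(\bar u_t)$ and $\G$ is Lipschitz, so $|\frac{\mathrm d}{\mathrm dt}\G(\bar u_t)|\le C\G(\bar u_t)$. Hence $\G(\bar u_t)$ is comparable to $G_k:=\G(u_k)$ on $[k,k+1]$. By \eqref{eq:chain} for $\bar u$ and by \eqref{eq:taylor},
\[
\E(u_{k+1})\le\E(u_k)-cG_k^2+CG_k\delta_k+C\delta_k^2 .
\]
Young's inequality and summation give $\sum_kG_k^2<\infty$. Finally, $\G(u_t)\le C(G_k+\delta_k)$ on $[k,k+1]$, and this tends to zero.
\end{proof}

For example, let $\Theta_t$ be the Dirac mass at $D_0+\sin(t^\gamma)D_1$, and let $\bar\Theta$ be the law of $D_0+\sin(\tau)D_1$ for $\tau$ uniform on $[0,2\pi]$. For $\gamma>1$, integration by parts gives $\delta_k=O(k^{1-\gamma})$, so the tokens relax whenever $\gamma>3/2$.

\subsection{Convergent weights without a rate}

The second part of the next result proves Theorem~\ref{thm:main}(iii). It uses the classical Sard argument, cf.\ \cite[Proposition~6.4]{benaim}.

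\begin{prop}\label{prop:norate}
Let $u$ solve \eqref{GF} or \eqref{T}, and suppose that $\Delta_t\to0$ for $\Xi\equiv\bar\Theta$. Then $\frac1T\int_0^T\G^2(u_t,\bar\Theta)\dd t\to0$. If $\K$ is smooth and $u_0$ has finite support, then $\G(u_t,\bar\Theta)\to0$.
\end{prop}

\begin{proof}
The first claim follows by integrating \eqref{eq:diss}. If $u_0$ has $n$ atoms, their masses are constant in time. The energy $\E(\cdot,\bar\Theta)$ is then a smooth function on $(\Sp)^n$ whose critical points are the zeros of $\G$. For a regular value $\ell$, compactness gives $\delta>0$ such that $\G\ge\delta$ on $\{|\E-\ell|\le\delta\}$. By \eqref{eq:diss}, at large times the energy cannot cross this band upwards. Regular values are dense by Sard's theorem, so $\E(u_t,\bar\Theta)$ converges. Now \eqref{eq:diss} gives $\int_t^{t+1}\G^2\dd s\to0$, and the claim follows because the integrand is Lipschitz.
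\end{proof}

\section{Optimality of the rate}\label{sec:sharp}

In this section $\K=-e^{\langle x,Dy\rangle}$ with $D$ symmetric, $\Theta=\frac1H\sum_h\delta_{D^{(h)}}$, and $Z_\mu(x,D)=\int e^{\langle x,Dy\rangle}\dd\mu(y)$. For $\sigma\in\{-1,0,1\}$ we consider the velocity field
\begin{equation}\label{eq:att}
v[\mu](x)=\Big(\frac1H\sum_{h=1}^HZ_\mu(x,D^{(h)})^\sigma\Big)^{-\sigma}
P_x^\perp\Big(\frac1H\sum_{h=1}^H\int e^{\langle x,D^{(h)}y\rangle}D^{(h)}y\dd\mu(y)\Big).
\end{equation}
For $\sigma=-1$ this is \eqref{GF} with the softmax mobility $m=Z$ of \cite{source}. For $\sigma=0$ it is unnormalized attention, with $m\equiv1$. For $\sigma=1$ it is a softmax taken jointly over heads and tokens, as in \cite{pendharkar}. The last case fits Section~\ref{sec:model} if the list of all heads is regarded as one parameter and $\mathfrak M=-\K=\frac1H\sum_he^{\langle x,D^{(h)}y\rangle}$. Thus \eqref{eq:att} is always a gradient flow, and for $\sigma\in\{0,1\}$ it is also an instance of \eqref{T}. The phenomenon of Remark~\ref{rem:defect} plays no role below.

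\begin{thm}\label{thm:sharp}
Let $d\ge5$. There exist $H\in\mathbb N$, symmetric matrices $\bar D^{(1)},\dots,\bar D^{(H)}$ with empirical measure $\bar\Theta$, and measures $u_0,\mu_*\in\mathcal P(\Sp)$ with $\G(\mu_*,\bar\Theta)>0$, such that the following holds. For each $\sigma\in\{-1,0,1\}$ and each regular rate with $\int_0^\infty\eps^2\dd t=\infty$, there are smooth curves of symmetric matrices with
\[
\max_h\|D_t^{(h)}-\bar D^{(h)}\|\le C\eps(t)\qquad\text{for all }t\ge0,
\]
for which the flow of \eqref{eq:att} starting from $u_0$ satisfies $\mu_*\in\omega_u$.
\end{thm}

\subsection{Reduction to a control system on the circle}

Let $E_1=\operatorname{span}(e_1,e_2)$, $E_2=\operatorname{span}(e_3,e_4)$, $E_3=\R e_5$, and
\[
\sx(s)=\cos s\,e_1+\sin s\,e_2,\qquad \sy(\varphi)=\cos\varphi\,e_3+\sin\varphi\,e_4 .
\]
We look for solutions of the form
\begin{equation}\label{eq:ansatz}
u_t=\tfrac13\big(\sx_\#\nu_t+\delta_{\sy(\varphi(t))}+\delta_{e_5}\big),\qquad\nu_t\in\mathcal P(\R/2\pi\mathbb Z).
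\end{equation}
The atom at $e_5$ generates a landscape for $\nu_t$, and the atom at $\sy(\varphi)$ drives the pump.

Write $\xi\odot\xi'=\xi\xi'^\top+\xi'\xi^\top$. Let $\xi_i\in E_1$ be finitely many vectors with $|\xi_i|<1$, and let $w_i>0$ be rational numbers with $\sum_iw_i\xi_i=0$; they will be chosen in Section~\ref{sec:landscape}. We use three families of heads, depending on real parameters $p,q,r$:
\begin{enumerate}[label=(\Roman*)]
\item $\xi_i\odot e_5$ with weight $w_i$, and $\pm(pe_1+(1-q)e_2)\odot e_5$ with weight $\frac12$ each;
\item $\pm e_2\odot e_3$ and $\pm e_2\odot e_4$, with weight $\frac12$ each;
\item $\pm\big(e_3e_3^\top+e_4e_4^\top+r\,\sy(\varphi)\odot\sy'(\varphi)\big)$, with weight $\frac12$ each.
\end{enumerate}
We divide the weights by their sum $\Lambda$. As they are rational, repeating matrices turns this distribution into an empirical measure of $H$ heads. The limit heads $\bar D^{(h)}$ are those with $p=q=r=0$. They do not depend on $\varphi$, and
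\begin{equation}\label{eq:size}
\|D^{(h)}-\bar D^{(h)}\|\le C(|p|+|q|+|r|).
\end{equation}
Define
\begin{gather*}
g(s)=\sum_iw_ie^{\langle\xi_i,\sx(s)\rangle},\qquad f(s,\varphi)=\cosh(\sin s\cos\varphi)+\cosh(\sin s\sin\varphi),\\
U(s;\varphi,p,q)=g(s)+\cosh\big(p\cos s+(1-q)\sin s\big)+f(s,\varphi).
\end{gather*}

\begin{lemma}\label{lem:reduction}
The curve \eqref{eq:ansatz} is a flow of \eqref{eq:att} provided that $\nu_t$ is transported by
\begin{equation}\label{eq:s}
\dot s=V(s;\varphi,p,q):=\kappa(s;\varphi,p,q)\,\partial_sU(s;\varphi,p,q)
\end{equation}
and that
\begin{equation}\label{eq:phi}
\dot\varphi=\tilde\kappa(\nu_t,\varphi)\Big(\int\partial_\varphi f(s,\varphi)\dd\nu_t(s)+r\sinh1\Big).
\end{equation}
Here $c\le\tilde\kappa\le C$, and $\tilde\kappa$ does not depend on $p,q,r$. The function $\kappa$ is smooth and positive, and does not depend on $\nu_t$ or $r$. Moreover, $\kappa(0;\varphi,0,q)=\kappa_0$ is constant, and $|\partial_s\kappa|\le\kappa$ when $p=q=0$.
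\end{lemma}

\begin{proof}
Take $x\in E_i$ and $y\in E_j$. The scores $\langle x,Dy\rangle$ of family (I) vanish unless $\{i,j\}=\{1,3\}$, those of (II) unless $\{i,j\}=\{1,2\}$, and those of (III) unless $i=j=2$. The weighted sum of the matrices in each family is zero. Hence a family whose scores vanish contributes nothing to $\sum_he^{\langle x,D^{(h)}y\rangle}D^{(h)}y$. In the remaining cases $Dy\in E_i$. The velocity at a point of $E_i$ therefore lies in $E_i$, and in particular $e_5$ is at rest.

At $\sx(s)$, the second factor in \eqref{eq:att} is $\frac1{3\Lambda}\partial_sU\,\sx'(s)$. At $\sy=\sy(\varphi)$, the heads (III) have scores $\pm1$ and map $\sy$ to $\pm(\sy+r\sy')$. The second factor there is thus $\frac1{3\Lambda}(\int\partial_\varphi f\dd\nu_t+r\sinh1)\sy'$. We define $\kappa$ and $\tilde\kappa$ as the first factor at these two points, divided by $3\Lambda$.

At $\sy$, we have $Z=1$ for (I) and $Z=(2+e^{\pm1})/3$ for (III), while $e^{-1}\le Z\le e$ for (II). This proves the claims on $\tilde\kappa$. At $\sx(s)$, we have $Z=(2+e^{\langle\xi,\sx(s)\rangle})/3$, where $\xi$ is one of
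\[
\xi_i,\qquad\pm(pe_1+(1-q)e_2),\qquad\pm\cos\varphi\,e_2,\qquad\pm\sin\varphi\,e_2,\qquad0 .
\]
For $s=p=0$ these values of $Z$ do not depend on $\varphi$ or $q$. For $p=q=0$ we have $|\xi|\le1$, so $|\partial_s\log Z|\le1$ and hence $|\partial_s\log\kappa|\le1$.
\end{proof}

We may therefore prescribe smooth functions $\varphi,p,q$ freely, solve \eqref{eq:s}, and \emph{define} $r$ by \eqref{eq:phi}. The resulting function $r$ is smooth. Since $\partial_\varphi f(s,\pi/4)=0$ and $|\partial_\varphi f|\le C|\sin s|$, it satisfies
\begin{equation}\label{eq:r}
|r|\le C\Big(|\dot\varphi|+\int|\sin s|\dd\nu_t(s)\Big),\qquad r=0\ \text{ on intervals where }\varphi\equiv\pi/4 .
\end{equation}
We call $(\varphi,p,q)=(\pi/4,0,0)$ the \emph{rest position}.

\subsection{Choice of the landscape}\label{sec:landscape}

\begin{lemma}\label{lem:approx}
Let $\phi$ be a smooth $2\pi$-periodic function with zero mean, and let $\eta>0$. The vectors $\xi_i$ and the rational weights $w_i$ can be chosen so that $\|g'-\phi\|_{C^3}<\eta$ and $g'-\phi$ vanishes, together with its first derivative, at $0$ and at $\pi$.
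\end{lemma}

\begin{proof}
Let $\mathcal B$ be the product of $E_1$ with the space of periodic $C^3$ functions of zero mean. For $\xi\in E_1$ with $|\xi|<1$, put $\Phi(\xi)=(\xi,\partial_se^{\langle\xi,\sx(s)\rangle})\in\mathcal B$. Let $\mathcal C$ be the convex cone generated by these elements.

We claim that $\mathcal C$ is dense. Otherwise the Hahn--Banach theorem gives a continuous linear functional $\ell\neq0$ with $\ell\circ\Phi\ge0$. The average of $\Phi$ over each circle $|\xi|=R$ is zero, so $\ell\circ\Phi\equiv0$. For $k\ne0$,
\[
\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ik\tau}\Phi(R\,\sx(\tau))\dd\tau=\big(R\,\hat\sx_k,\ \mathrm ikI_k(R)e^{\mathrm iks}\big),
\]
where $I_k$ is the modified Bessel function, $\hat\sx_{\pm1}=(e_1\pm\mathrm ie_2)/2$, and $\hat\sx_k=0$ otherwise. Since $I_k(R)>0$ and $I_1(R)/R$ is not constant, $\ell$ vanishes on $E_1$ and on all trigonometric polynomials of zero mean. Thus $\ell=0$, a contradiction.

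The map $\Pi(\xi,h)=(\xi,h(0),h'(0),h(\pi),h'(\pi))$ is a continuous linear surjection from $\mathcal B$ onto $\R^6$. By density, the values of $\Pi\Phi$ span $\R^6$. As $\Phi(0)=0$, so do the ranges of its differentials, and we fix points $\xi_1,\dots,\xi_6$ whose ranges already span. The set $\mathcal C'=\sum_{i\le6}\Phi(\xi_i)+\mathcal C$ is convex and dense. Let $\mathcal U$ be the open ball of radius $\eta$ about $(0,\phi)$. Then $\Pi(\mathcal U\cap\mathcal C')$ is a dense convex subset of the open convex set $\Pi(\mathcal U)\subset\R^6$, and so is equal to it.

We obtain a positive combination $\sum_iw_i\Phi(\xi_i)\in\mathcal U$, involving $\xi_1,\dots,\xi_6$, whose image under $\Pi$ is $\Pi(0,\phi)$. At this point the map $(\xi_i)_i\mapsto\sum_iw_i\Pi\Phi(\xi_i)$ is a submersion. By the implicit function theorem, we can replace the $w_i$ by nearby rationals and the $\xi_i$ by nearby vectors while keeping both properties. The first component of $\Pi$ gives $\sum_iw_i\xi_i=0$.
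\end{proof}

Let $F(s,\varphi)=\partial_sU(s;\varphi,0,0)$ and $F_*=F(\cdot,\pi/4)$. Expanding $f$ in a power series gives
\begin{equation}\label{eq:J}
F(s,\varphi)=F_*(s)+\cos s\,\sin^3\!s\;J(s,\varphi),\qquad
J=\sum_{k\ge2}\frac{\sin^{2k-4}s}{(2k-1)!}\big(\cos^{2k}\varphi+\sin^{2k}\varphi-2^{1-k}\big).
\end{equation}
The function $J$ does not depend on $g$. We have $J\ge0$ by convexity, and $J(s,0)>0$.

\begin{lemma}\label{lem:landscape}
The heads can be chosen so that:
\begin{enumerate}[label=\upshape(L\arabic*)]
\item $F_*=F_*'=0$ and $F_*''>0$ at $0$ and at $\pi$, and $F_*'''(0)>3F_*''(0)$;
\item $F_*>0$ on $[\pi/2,\pi)\cup(\pi,2\pi)$;
\item $F(\cdot,0)>0$ on $(0,\pi/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth function $\zeta\not\equiv0$ with compact support in $(0,\pi/2)$, on which $0\le\zeta\le\cos s\sin^3\!s\,J(s,0)$. Choose $\lambda>0$ so that $F_0=\lambda\sin^2\!s\,e^{2\sin s}-\zeta$ has zero mean. Then $F_0''(0)=F_0''(\pi)=2\lambda$ and $F_0'''(0)=12\lambda$. Hence (L1)--(L3) hold with $F_0$ in place of $F_*$, where $F$ is given by \eqref{eq:J}. They persist under $C^3$-small perturbations that retain the double zeros: near $0$ and $\pi$ positivity follows from strict convexity and $J\ge0$, and elsewhere from compactness. It remains to apply Lemma~\ref{lem:approx} to $\phi=F_0-\partial_s[\cosh(\sin s)+f(s,\pi/4)]$.
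\end{proof}

The limit heads are now fixed. In the rest position, tokens on the arc $(\pi,2\pi)$ run freely from $\pi$ to $2\pi$. They cannot complete the circuit, since $F_*$ has zero mean. Switching $\varphi$ between $0$ and $\pi/4$ will carry them from $0$ to $\pi$ in two stages. The next lemma quantifies this.

\begin{lemma}\label{lem:local}
There are constants $s_0,q_0\in(0,1)$ and $c_0,\beta_0,\beta_1>0$ such that the following hold for $p=0$, $0\le q\le q_0$ and $0\le\varphi\le\pi/4$.
\begin{enumerate}[label=\upshape(\alph*)]
\item On $[0,s_0]$ we have $V=-as+s^2B(s;\varphi,q)$, where $a=\kappa_0(2q-q^2)$, $\beta_0\le B\le\beta_1$ and $\partial_sB\ge0$.
\item $V(\pi)=0$, and $V\ge c_0(\pi-s)^2$ on $[\pi-s_0,\pi]$.
\item $V\ge c_0$ at $s_0$ and at $\pi/2$. Moreover, $V\ge c_0$ on $[s_0,\pi/2]$ if $\varphi=0$, and on $[\pi/2,\pi-s_0]$ if $\varphi=\pi/4$.
\end{enumerate}
\end{lemma}

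\begin{proof}
For $p=0$,
\begin{equation}\label{eq:q}
\partial_sU=F(s,\varphi)+\cos s\,\big[(1-q)\sinh((1-q)\sin s)-\sinh(\sin s)\big].
\end{equation}
Thus $V(0)=V(\pi)=0$ and $\partial_sV(0)=-a$, so that $B$ is smooth. At $s=q=0$, by \eqref{eq:J}, (L1) and $|\partial_s\kappa|\le\kappa$,
\[
B=\tfrac12\kappa_0F_*''(0)>0,\qquad
\partial_sB=\kappa_0\big(\tfrac16F_*'''(0)+J(0,\varphi)\big)+\tfrac12\partial_s\kappa\,F_*''(0)>0 .
\]
This gives (a) for small $s_0$ and $q_0$. The last term of \eqref{eq:q} is non-negative on $[\pi/2,\pi]$, and $F=\frac12F_*''(\pi)(\pi-s)^2+O(|\pi-s|^3)$. This gives (b) after decreasing $s_0$. With $s_0$ fixed and $q=0$, the function $V$ is positive on the compact sets listed in (c), by (a), \eqref{eq:J}, (L2) and (L3). Decreasing $q_0$ and $c_0$ gives (c).
\end{proof}

\subsection{Moving mass with vanishing controls}

Fix the rate $\eps$, let $N=1/\eps$, and let $L$ be the Lipschitz constant of $N$. From now on $c$ and $C$ depend only on the limit heads, on $\sigma$ and on $L$. In particular, they do not depend on $\nu_t$. We call smooth controls $(\varphi,p,q)$ on a compact time interval \emph{admissible} if they are at rest near its endpoints and $|p|+|q|+|r|\le C/N(t)$. We also fix a smooth probability density $\chi$ with compact support in $(0,1)$.

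The first step moves a concentrated measure across one of the two degenerate equilibria. Let $\gamma=1/(4\beta_1)$ and $V_*=V(\cdot\,;\pi/4,0,0)$.

\begin{lemma}[Crossing]\label{lem:gate}
Let $I$ be $[\pi/2,\pi)$ or $(\pi,2\pi)$, with right endpoint $\bar s$, and suppose that $\nu_{t_0}$ has compact support in $I$. For every $\eta>0$ there are arbitrarily large times $t'$ and admissible controls on $[t_0,t']$ such that
\[
\operatorname{supp}\nu_{t'}\subset\Big[\bar s+\frac{\gamma}{2N(t')},\ \bar s+\frac{2\gamma}{N(t')}\Big],\qquad
\operatorname{diam}\operatorname{supp}\nu_{t'}\le\frac{\eta}{N(t')^2}.
\]
\end{lemma}

\begin{proof}
We keep $\varphi=\pi/4$ and $q=0$, so $r=0$. We first wait in the rest position. Let $s_-(t)\le s_+(t)$ be the endpoints of the support. On $[s_-(t_0),\bar s]$ the field $V_*$ is comparable to $(\bar s-s)^2$, and $s_+(t)=s_-(t+\tau)$ for a fixed $\tau\ge0$. Hence $\bar s-s_-(t)=O(1/t)$ and $s_+(t)-s_-(t)=O(1/t^2)$, with constants depending on the data. Since $\int N^{-2}\dd t=\infty$, we have $\liminf_{t\to\infty}N(t)/t=0$. So for every $\eta'>0$ there are arbitrarily large $t_1$ such that, with $N_1=N(t_1)$,
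\[
\bar s-s_-(t_1)\le\frac\gamma{4N_1},\qquad s_+(t_1)-s_-(t_1)\le\frac{\eta'}{N_1^2}.
\]

Put $\bar\kappa=\kappa(\bar s;\pi/4,0,0)$. As $\partial_sU(\bar s;\pi/4,p,0)=\sinh p$, property (L1) gives
\[
V(s;\pi/4,p,0)=\bar\kappa p+O\big((s-\bar s)^2+p^2\big).
\]
Let $t'=t_1+1$, and set $p(t)=\gamma\chi(t-t_1)/(\bar\kappa N_1)$ on $[t_1,t']$. By Gr\"onwall's lemma the support stays within $C/N_1$ of $\bar s$, and its diameter grows by a factor at most $C$. Each of its points is therefore displaced by $\gamma/N_1+O(N_1^{-2})$. Since $N_1\le N(t')\le N_1+L$ and $N\to\infty$, the conclusion and admissibility follow for $\eta'$ small and $t_1$ large.
\end{proof}

The second step is the pump. By \eqref{eq:r}, the driving atom can move only while almost all of $\nu_t$ is close to $\{0,\pi\}$. We use the control $q$ to stretch the mass waiting near $0$, so that it is fed into the pump slowly enough. The bound on the controls must not depend on the density of $\nu_{t_0}$, which will grow from one cycle to the next.

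\begin{lemma}[Pumping]\label{lem:pump}
There is $t_*$ with the following property. Let $t_0\ge t_*$, and let $\nu_{t_0}$ have a bounded density and compact support in $(0,2\gamma/N(t_0)]$. Then there are admissible controls on a finite interval $[t_0,t']$ such that $\nu_{t'}$ has compact support in $[\pi-s_0,\pi)$.
\end{lemma}

\begin{proof}
Define $N_j=N(t_j)$ and $t_{j+1}=t_j+N_j$, and call $[t_j,t_{j+1}]$ the $j$-th \emph{stroke}. Then
\begin{equation}\label{eq:N}
N_j\le N_{j+1}\le(1+L)N_j,\qquad\sum_j\frac1{N_j}\ge\int_{t_0}^\infty\frac{\dd t}{N^2}=\infty .
\end{equation}
We keep $p=0$. On the $j$-th stroke we choose a factor $\lambda_j\in[1,2(1+L)^2]$ and set
\[
a(t)=\frac{\log\lambda_j}{N_j}\,\chi\Big(\frac{t-t_j}{N_j}\Big),\qquad q=1-\sqrt{1-a/\kappa_0}\le\frac C{N_j}.
\]
We take $t_*$ so large that $q$ is well defined and at most $q_0$, that $\beta_1N(t_*)>1/s_0$, and that $c_0N(t_*)\ge2\pi$. By Lemma~\ref{lem:local}, the intervals $(0,\pi)$, $[s_0,\pi)$, $[\pi/2,\pi)$ and $[\pi-s_0,\pi)$ are forward invariant.

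\medskip\noindent\textbf{Step 1: the queue.}
We say that a token is \emph{in the queue} while $s<s_0$. A token that has left never returns. In the queue, the variable $z=1/s$ satisfies $\dot z=az-B(1/z)$. Put $A(t)=\int_{t_j}^ta$, so that $A$ increases from $0$ to $\log\lambda_j$ during the stroke. From $\beta_0\le B\le\beta_1$ we obtain, as long as the token is in the queue,
\begin{equation}\label{eq:z}
z(t)\ge e^{A(t)}\big(z(t_j)-\beta_1N_j\big),\qquad z(t_{j+1})\le\lambda_jz(t_j)-\beta_0N_j .
\end{equation}
In particular,
\begin{equation}\label{eq:safe}
z(t_j)\ge2\beta_1N_j\quad\Longrightarrow\quad z(t)\ge e^{A(t)}\beta_1N_j>1/s_0\quad\text{on the whole stroke.}
\end{equation}
For two tokens in the queue with $z_1<z_2$, the inequality $\partial_sB\ge0$ gives $\frac{\mathrm d}{\mathrm dt}(z_2-z_1)\ge a(z_2-z_1)$. Let $M_j$ be the essential supremum of the density, in the variable $z$, of the mass in the queue at time $t_j$. Then $M_0<\infty$ and
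\begin{equation}\label{eq:M}
M_{j+1}\le M_j/\lambda_j .
\end{equation}

\noindent\textbf{Step 2: dilution.}
We first keep $\varphi=\pi/4$, so that $r=0$, and take $\lambda_j=2(1+L)^2$. Initially all tokens satisfy $z\ge N_0/(2\gamma)=2\beta_1N_0$. By \eqref{eq:safe} and \eqref{eq:N}, they stay in the queue and satisfy $z(t_j)\ge2\beta_1N_j$ after each stroke. By \eqref{eq:M}, each stroke at least halves $M_jN_j^2$. After finitely many strokes, we can therefore relabel the current time as $t_0$ and assume that all tokens are in the queue and $M_0\le N_0^{-2}$.

\medskip\noindent\textbf{Step 3: transport.}
Fix a smooth function $\psi:[0,1]\to[0,\pi/4]$ that equals $\pi/4$ near $0$ and on $[\frac34,1]$, and vanishes on $[\frac14,\frac12]$. On all further strokes we take
\[
\varphi(t)=\psi\Big(\frac{t-t_j}{N_j}\Big),\qquad\lambda_j=\frac{N_{j+1}^2}{N_j^2}.
\]
Then $|\dot\varphi|\le C/N_j$, and $M_j\le N_j^{-2}$ for all $j$ by \eqref{eq:M}. Let the $j$-th \emph{batch} consist of the tokens that are in the queue at time $t_j$ and have $z(t_j)<2\beta_1N_j$. Its mass is at most $2\beta_1N_jM_j\le2\beta_1/N_j$. By \eqref{eq:safe}, all other tokens in the queue satisfy $s\le1/(\beta_1N_j)$ throughout the stroke, and do not leave the queue during it.

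Consider a token that is outside the queue at time $t_i$. By Lemma~\ref{lem:local}(c) and $c_0N_i/4\ge\pi/2$, it has reached $\pi/2$ by the middle of the $i$-th stroke, and $\pi-s_0$ by its end. From then on $\frac{\mathrm d}{\mathrm dt}(\pi-s)^{-1}\ge c_0$. Hence
\[
\pi-s(t)\le\frac1{c_0N_{i+1}}\qquad\text{for }t\ge t_{i+2}.
\]

A token outside the queue at time $t_j$ was either outside at time $t_{j-2}$, or belongs to batch $j-2$ or $j-1$. (For $j<2$ the first alternative does not occur, and batches with negative index are empty.) So during the $j$-th stroke, every token outside the batches $j-2$, $j-1$ and $j$ satisfies $|\sin s|\le C/N_j$. These three batches have total mass at most $C/N_j$, by \eqref{eq:N}. Consequently
\[
\int|\sin s|\dd\nu_t\le\frac C{N_j}\le\frac{C(1+L)}{N(t)}\qquad\text{on }[t_j,t_{j+1}].
\]
By \eqref{eq:r}, the controls are admissible.

\medskip\noindent\textbf{Step 4: termination.}
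As long as the leftmost point of the support is in the queue, \eqref{eq:z} and \eqref{eq:N} give for it
\[
0<\frac{z(t_{j+1})}{N_{j+1}^2}\le\frac{z(t_j)}{N_j^2}-\frac{\beta_0}{(1+L)^2N_j}.
\]
Since $\sum_j1/N_j=\infty$, this can hold for only finitely many strokes. The flow preserves order, so the queue is then empty. After one more stroke the support is a compact subset of $[\pi-s_0,\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Let $\nu_0$ be uniform on $[5\pi/4,7\pi/4]$, let $\varphi(0)=\pi/4$, and define $u_0$ by \eqref{eq:ansatz}. Set
\[
\mu_*=\tfrac13\big(\delta_{\sx(3\pi/2)}+\delta_{\sy(\pi/4)}+\delta_{e_5}\big).
\]
By (L2) and the proof of Lemma~\ref{lem:reduction}, $|\D^{\bar\Theta}[\mu_*](\sx(3\pi/2))|=F_*(3\pi/2)/(3\Lambda)>0$. Thus $\G(\mu_*,\bar\Theta)>0$.

We construct the controls in cycles $[T_{k-1},T_k]$, with $T_0=0$. At every finite time $\nu_t$ is the image of $\nu_0$ under a diffeomorphism, and so has a bounded density. Suppose that $\nu_{T_{k-1}}$ has compact support in $(\pi,2\pi)$. We proceed as follows.
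\begin{enumerate}
\item Lemma~\ref{lem:gate} moves the support across $2\pi\equiv0$, at a time later than $\max(t_*,k)$.
\item Lemma~\ref{lem:pump} carries it into $[\pi-s_0,\pi)$.
\item Lemma~\ref{lem:gate}, with $\eta=1/k$, moves it across $\pi$, at some time $t'$.
\item We wait in the rest position until the time $T_k$ at which its left endpoint reaches $3\pi/2$.
\end{enumerate}
Let $s_-\le s_+$ be the endpoints of the support at time $t'$. Since $V_*\ge c(s-\pi)^2$ near $\pi$, the time lag between them under the autonomous flow is
\[
\int_{s_-}^{s_+}\frac{\dd s}{V_*(s)}\le\frac1{kN(t')^2}\cdot\frac{4N(t')^2}{c\gamma^2}\le\frac Ck .
\]
As $V_*$ is bounded, the support of $\nu_{T_k}$ lies in $[3\pi/2,3\pi/2+C/k]$. It is also a compact subset of $(\pi,2\pi)$, so the next cycle can begin.

We have $T_k\to\infty$, and the controls are at rest near all junctions. They are therefore smooth on $[0,\infty)$ and satisfy $|p|+|q|+|r|\le C\eps(t)$ with a single constant. By \eqref{eq:size} the heads converge at the required rate, and by Lemma~\ref{lem:reduction} the curve \eqref{eq:ansatz} is their flow. Finally, $\W_2(u_{T_k},\mu_*)\le C/k$, so $\mu_*\in\omega_u$.
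\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
For these weights the limits of many tokens and of large depth do not commute. Let $u^n$ be the flows starting from empirical measures $u_0^n\to u_0$. Proposition~\ref{prop:norate} and continuous dependence on the initial datum give
\[
\lim_{n\to\infty}\limsup_{t\to\infty}\G(u_t^n,\bar\Theta)=0<\limsup_{t\to\infty}\lim_{n\to\infty}\G(u^n_t,\bar\Theta).
\]
By the first part of that proposition, the returns of $u_t$ to a small neighborhood of $\mu_*$ occupy a set of times of density zero.
\end{remark}

\section{Conclusions and Further Directions}

For the mean-field gradient flows of multi-headed attention, square integrability is the exact condition on a regular convergence rate of the weights that guarantees stationary limit points. Finite length of the weight curve is not needed. Analyticity of the kernel does not improve the threshold, although for finitely many tokens smoothness removes it altogether. The difference is that a diffuse token distribution can be divided into batches small enough for a vanishing perturbation to move.

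\subsection{Open questions}

Our example uses a finite but unspecified number of heads, dimension at least five, and an initial datum that is singular with respect to the surface measure. We do not know whether slower rates suffice for generic initial data or in lower dimension. For a single softmax head, and for separately normalized heads that coalesce, we have proved sufficiency only. Whether the exponent $1/2$ is also optimal within these smaller classes remains open.

\end{document}
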